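# How far can the average likelihood ratio be condensed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Walther showed that an average of $O(n\log^2 n)$ likelihood ratios detects an interval signal in Gaussian white noise optimally on all scales. We determine how many terms are needed. Order $n\sqrt{\log n}$ suffices for an unweighted average. This order is necessary for every test that thresholds a sum of arbitrary functions of interval sums, a class that includes all calibrations of the scan. It remains necessary when the intervals are replaced by arbitrary linear filters, provided the functions are convex. For intervals we also find the sharp trade-off. With $\lambda n$ intervals, where $\lambda\to\infty$ and $\lambda=O(\sqrt{\log n})$, the best threshold attainable uniformly over all signals is $\sqrt{2(1+(c_*+o(1))/\lambda)\log n}$, with $c_*=\frac\pi2\tanh\frac\pi2$. It is attained by taking the endpoints of the short intervals from perfect Lee codes.

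**Keywords and phrases.** Average likelihood ratio, scan statistic, approximating set, lower bound, perfect Lee code.

**AMS subject classification.** 62G10, 62C20.

## 1 Introduction and overview of results

A sequence of length $n$ has about $n^2/2$ intervals on which a signal could lie, and fast detection procedures examine only a small fraction of them. Chan and Walther (2013) found that thinning can even improve the average likelihood ratio (ALR). Their condensed ALR has order $n\log^2n$ terms and is optimal on all scales, whereas the full ALR is not. We ask how much further the thinning can go, and what is lost beyond that point.

Several economical constructions are known for the scan. Arias-Castro, Donoho and Huo (2005) reach the threshold $(\sqrt2+\epsilon)\sqrt{\log n}$ with $O(n)$ intervals for each fixed $\epsilon$. Rivera and Walther (2013), following Walther (2010), use $O(n)$ intervals in a density model, where intervals with fewer than about $\log n$ points can be omitted. Their ALR again has order $n\log^2n$ terms. Sharpnack and Arias-Castro (2016) find the limiting power of thinned scans for windows much longer than $\log n$.

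The closest construction is that of Walther and Perry (2022), which includes the shortest intervals. A direct count shows that it has $O(n\sqrt{\log n})$ members, so for scans with scale-dependent critical values the sufficiency of this order is implicit in their work. Lattice coverings are also used to design banks of matched filters; see Prix (2007).

We know of no corresponding lower bound. A covering argument alone does not give one, since a sum might detect a signal through many poorly matched terms, or through cancellation between terms. Most of our work goes into excluding these possibilities.

Section 2 gives a lower bound, with a sharp constant, for all tests that threshold a sum of functions of interval sums. Section 3 constructs an unweighted ALR that attains it. Thus the least order of an optimal condensed ALR is $n\sqrt{\log n}$. The least order becomes $n\log n$ if the critical values are required to stay bounded, as they do for Chan and Walther. Section 4 shows that for convex summands no other choice of linear filters lowers the order $n\sqrt{\log n}$. Section 5 concludes, and Section 6 contains the proofs.

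## 2 A lower bound for additive statistics

An interval is a set $I=(j,k]=\{j+1,\dots,k\}$ with endpoints $0\le j<k\le n$, and $|I|=k-j$. Put $u_I=\mathbf 1_I/\sqrt{|I|}$. The data are
$$Y=\theta u_J+Z,\qquad Z\sim N(0,\mathrm{Id}_n),$$
with $\theta$ and the interval $J$ unknown. We test $\theta=0$ at a fixed level $\alpha\in(0,1)$, and write $Y(I)=\langle u_I,Y\rangle$. As in Chan and Walther (2013), a sequence of tests is *optimal* if its power tends to one whenever
$$|\theta_n|-\sqrt{2\log(n/|J_n|)}\to\infty .$$

A test is *additive* over a deterministic family $\mathcal I$ of intervals if it rejects when
$$T(Y)=\sum_{I\in\mathcal I}g_I(Y(I))>\tau .$$
The $g_I:\mathbb R\to\mathbb R$ are arbitrary measurable functions, and everything may depend on $n$. One example is the ALR
$$A(\mathcal I)=\frac1{\#\mathcal I}\sum_{I\in\mathcal I}e^{Y(I)^2/2},$$
and weighted versions are others. A scan with critical values $q_I$ corresponds to $g_I(y)=(|y|-q_I)_+$ and $\tau=0$, so penalized and blocked scans are additive too.

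We allow a budget of $\lambda_nn$ intervals, where
$$\lambda_n\to\infty,\qquad \lambda_n=O(\sqrt{\log n}).\tag{1}$$
An $\ell_1$ ball of integer radius $r$ in $\mathbb Z^2$ has $V(r)=2r^2+2r+1$ points. The partial fraction expansion of $\tanh$ gives
$$c_*:=\sum_{r\ge0}\frac1{V(r)}=\frac\pi2\tanh\frac\pi2=1.4406\ldots$$

**Theorem 1.** *Assume (1), and fix $0<c<c_*$ and $x\in\mathbb R$. Consider additive tests of level $\alpha$ with $\#\mathcal I_n\le\lambda_nn$. There are intervals $J_n$ with $|J_n|=O(\lambda_n)$ such that the power at $J_n$ and*
$$\theta_n=\sqrt{2(1+c/\lambda_n)\log n}+x$$
*is at most $\alpha+(1-\alpha)\Phi(x)+o(1)$. The same holds if $\#\mathcal I_n\le n\log n$ and at most $\lambda_nn$ members of $\mathcal I_n$ have length at most $\log n$.*

The theorem also holds along subsequences, with the same proof. If $\lambda_n=o(\sqrt{\log n})$ and $x=0$, then $\theta_n-\sqrt{2\log n}\to\infty$ while the power stays away from one. Hence every optimal additive test satisfies
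$$\liminf_n\frac{\#\mathcal I_n}{n\sqrt{\log n}}>0 .$$

Here is a heuristic for the constant. If the endpoints of a signal of length $m$ are missed by a total of $r$ positions, then about a fraction $r/m$ of $\theta^2$ is lost. Keeping the loss below $\kappa$ requires an interval within $\ell_1$ distance $\lfloor\kappa m\rfloor$ of each pair of endpoints. About $n/\kappa$ signals have $\lfloor\kappa m\rfloor=r$, and one interval serves $V(r)$ of them. Summing over $r$ gives $c_*n/\kappa$ intervals. Optimality requires $\kappa=O(1/\sqrt{\log n})$, so the expensive signals have length of order $\sqrt{\log n}$.

## 3 An average likelihood ratio of minimal size

The heuristic count is attained only if the $\ell_1$ balls tile the plane. Golomb and Welch (1970) showed that the balls of radius $r$ centered at
$$\Gamma_r=\{(j,k)\in\mathbb Z^2:\ j+(r+1)(k-j)\equiv0 \bmod V(r)\}$$
partition $\mathbb Z^2$. These lattices are called perfect Lee codes.

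Assume (1), fix $c>c_*$, and put $\kappa=(c+c_*)/(2\lambda_n)$. Define radii by $r_0=0$, with $r_{i+1}=r_i+1$ while $r_i<1/\kappa$ and $r_{i+1}=2r_i$ afterwards. For each $i$ with $r_i\le\kappa\log^6n$, let $\mathcal C_i$ consist of the nonempty sets $(j,k]\cap(0,n]$ with
$$(j,k)\in\Gamma_{r_i},\qquad r_i/\kappa-r_i\le k-j\le r_{i+1}/\kappa+r_i .$$

For long intervals we use the grids of Chan and Walther with a coarser spacing. Put
$$\omega=\sqrt{\lambda_n},\qquad m_\ell=n2^{-\ell},\qquad d_\ell=\big\lceil\ell\sqrt{m_\ell/\omega}\,\big\rceil .$$
For each $\ell\ge1$ with $2m_\ell>\log^6n$, let $\mathcal P_\ell$ consist of the intervals with $m_\ell/2<|I|\le2m_\ell$ whose endpoints are multiples of $d_\ell$. Finally set
$$\mathcal C=\bigcup_i\mathcal C_i,\qquad \mathcal I_n^*=\mathcal C\cup\bigcup_\ell\mathcal P_\ell .$$
An ALR test rejects when the ALR exceeds its null $(1-\alpha)$ quantile.

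**Theorem 2.** *Assume (1) and $c>c_*$. For intervals $J_n$ put $\theta_n^*=\sqrt{2(1+c/\lambda_n)\log(n/|J_n|)}$. The test based on $A(\mathcal I_n^*)$ has the following properties.*

1. *$\#\mathcal I_n^*\le\lambda_nn$ for all large $n$.*
2. *If $|J_n|/n\to0$ and $|\theta_n|\ge\theta^*_n+x$ with $x$ fixed, the power is at least $\alpha+(1-\alpha)\Phi(x)-o(1)$.*
3. *For arbitrary $J_n$, the power tends to one if $|\theta_n|-\theta_n^*\to\infty$.*

*In particular, $\lambda_n=\epsilon\sqrt{\log n}$ gives an optimal test for every fixed $\epsilon>0$.*

Parts 1 and 2 show that the constant $c_*$ in Theorem 1 is sharp. At this precision, no choice of weights or summands does better in the worst case than a plain average of likelihood ratios.

In the original condensed ALR the long intervals are the majority, which keeps the statistic bounded in probability under the null. Here they are a vanishing minority, and the statistic grows like $\sqrt{\log n}$. This does no harm: the growing part is nearly deterministic, and the critical value absorbs it. Preventing the growth has a price.

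**Theorem 3.** *If the test based on $A(\mathcal I_n)$ is optimal and its critical values are bounded, then $\liminf_n\#\mathcal I_n/(n\log n)>0$. Conversely, the above construction with $\lambda_n=\sqrt{\log n}$ and with $\omega$ changed to $\log n$ has $O(n\log n)$ intervals, is optimal, and has bounded critical values.*

## 4 Replacing intervals by general filters

One might hope to save terms by using tapered windows, wavelets, or filters spread over the whole sequence. Consider tests that reject when
$$T(Y)=\sum_{i=1}^{N}g_i(\langle v_i,Y\rangle)>\tau,\tag{2}$$
where the $v_i\in\mathbb R^n$ are arbitrary deterministic vectors and the $g_i:\mathbb R\to\mathbb R$ are convex. This covers every weighted ALR and every scan over a bank of $N$ linear filters.

**Theorem 4.** *Let $1\le b_n=o(\sqrt{\log n})$ and $N_n=o(n\sqrt{\log n}/b_n)$. For any level $\alpha$ tests of the form (2) with $N_n$ convex summands, there are intervals $J_n$ with $|J_n|\le\sqrt{\log n}/b_n$ such that the power at $J_n$ and $\theta_n=\sqrt{2\log n}+b_n$ is at most $\alpha+o(1)$.*

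If $N_n=o(n\sqrt{\log n})$, we may let $b_n\to\infty$ slowly. The test then has only trivial power against signals that the full scan detects with probability tending to one. This happens even when the filters span $\mathbb R^n$ and so retain all the information in the data.

## 5 Conclusion

The condensed ALR can be made smaller by a factor of order $(\log n)^{3/2}$ without losing optimality, and by no larger order. Below that size, within the range (1), perfect Lee codes give the smallest possible loss among additive tests.

Our lower bounds count the terms of a sum that is fixed in advance. They do not bound the running time of algorithms that choose windows adaptively or nest several nonlinear operations. We have not determined the best constant for general filters, nor whether convexity can be dropped in Theorem 4.

## 6 Proofs

Throughout, $L=\log n$, $\lambda=\lambda_n$, and $n$ is large. For nonempty sets put $\rho(I,J)=|I\cap J|/\sqrt{|I||J|}$. We use repeatedly that
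$$1-\frac{|I\triangle J|}{|J|}\ \le\ \rho(I,J)^2\ \le\ \Big(1+\frac{|I\triangle J|}{|J|}\Big)^{-1}.\tag{3}$$
To check this, let $m=|J|$, $a=|J\setminus I|$ and $b=|I\setminus J|$, so that $\rho^2=\frac{m-a}{m}\cdot\frac{m-a}{m-a+b}$. This is at most $\frac m{m+a}\cdot\frac m{m+b}$, which gives the upper bound. The lower bound follows from $(m-a)^2\ge(m-a-b)(m-a+b)$.

For intersecting intervals, $|I\triangle J|$ is the $\ell_1$ distance between their pairs of endpoints.

The first lemma says that an additive function which is nearly constant under the null remains so under a shift, unless one of its arguments becomes large. Isolating one term of a sum of ridge functions by differences or derivatives is a classical device; see Diaconis and Shahshahani (1984).

Let $M=\lceil L^2\rceil$ and $H=\{y\in\mathbb R^M:\sum y_i=0\}$, and let $\xi$ be standard normal on $H$. Write $\bar u_I$ for the normalized projection of $\mathbf 1_I$ onto $H$.

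**Lemma 1.** *Let $\mathcal F$ be a family of intervals $(j,k]$ with $0\le j<k<M$, and let $F(y)=\sum_{I\in\mathcal F}g_I(\langle\mathbf 1_I,y\rangle)$ with measurable $g_I$. Suppose that $P(|F(\xi)-a|>\sigma)\le p$, where $\sigma\ge0$ and $p\ge1/n$. For $t>0$ and $f\in H$ with $\|f\|\le2\sqrt L$, put*
$$G=\big\{|\langle\bar u_I,\xi\rangle|\le t\text{ and }|\langle\bar u_I,\xi+f\rangle|\le t\text{ for all }I\in\mathcal F\big\}.$$
*Then*
$$P\big(G\cap\{|F(\xi+f)-a|>L^{11}\sigma\}\big)\le L^{11}p\,e^{t^2/2}.$$

**Proof of Lemma 1:** For $v\in H$ with $\|v\|^2\le1/L$, Hölder's inequality with exponent $L$ gives
$$P(|F(\xi+v)-a|>\sigma)\le e^{(L-1)\|v\|^2/2}p^{1-1/L}\le5p.\tag{4}$$
Put $Q=\lceil L^3\rceil$ and $h_I=\langle\mathbf 1_I,f\rangle/Q$, so that $|h_I|\le3L^{-3/2}$. Define
$$D_I(s)=g_I(s+2h_I)-2g_I(s+h_I)+g_I(s).$$

With the coordinate vectors $e_i$, let $\delta_i=e_i-e_{i+1}$ for $1\le i<M$, and $\delta_0=e_M-e_1$. For $I=(j,k]\in\mathcal F$, the product $\langle\mathbf 1_I,\delta_i\rangle$ equals $1$ if $i=k$, equals $-1$ if $i=j$, and vanishes otherwise. So $g_I$ is the only term of $F$ affected by both $\delta_j$ and $\delta_k$. With $h=h_I$ this yields
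$$D_I(\langle\mathbf 1_I,y\rangle)=F(y+h\delta_k-h\delta_j)-F(y+h\delta_k)-F(y-h\delta_j)+F(y).$$
By (4), $P(|D_I(\langle\mathbf 1_I,\xi\rangle)|>4\sigma)\le20p$. This event depends only on $\langle\bar u_I,\xi\rangle$.

On $[-t,t]$, any normal density with unit variance is at most $e^{t^2/2}$ times the standard one. On $G$ we have $|\langle\bar u_I,\xi+if/Q\rangle|\le t$ for $0\le i\le Q$. Hence
$$P\big(G\cap\{|D_I(\langle\mathbf 1_I,\xi+if/Q\rangle)|>4\sigma\}\big)\le20p\,e^{t^2/2}.$$

Summing second differences of $F_i=F(\xi+if/Q)$ gives
$$F_Q=F_0+Q(F_1-F_0)+\sum_{i=0}^{Q-2}(Q-1-i)\sum_{I\in\mathcal F}D_I(\langle\mathbf 1_I,\xi+if/Q\rangle).$$
Apply (4) to $F_1$. On $G$, outside an event of probability $6p+20QM^2pe^{t^2/2}$, we get $|F_Q-a|\le(1+2Q+2Q^2M^2)\sigma$. The lemma follows. □

**Proof of Theorem 1:** We prove the second, more general form. Fix $c_1\in(c,c_*)$ and put $\kappa=c_1/\lambda$. Say that $I$ *covers* $J$ if $|I\triangle J|\le\kappa|J|$. The letter $\eta$ denotes positive constants that may change from line to line.

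*Step 1: Many short intervals are uncovered.* Choose $R$ with $\sum_{r<R}1/V(r)>c_1$. For $0\le r<R$, let $\mathcal J_r$ be the set of intervals with
$$r/\kappa+2R<|J|<(r+1)/\kappa,$$
and give each of them weight $1/V(r)$. Since $\#\mathcal J_r=(1+o(1))n/\kappa$, the total weight is at least $(1+\eta)\lambda n$.

If $I$ covers some $J\in\mathcal J_r$, then $I$ meets $J$, $|I\triangle J|\le r$, and $|I|\le L$. Weighted intervals covered by the same $I$ differ in length by less than $2R$, so they belong to a single $\mathcal J_r$. There are at most $V(r)$ of them, so their weight is at most one. Therefore at least $\eta\lambda n$ intervals of length at most $\bar m:=R/\kappa$ are covered by no member of $\mathcal I_n$.

*Step 2: Blocks that do not interact.* Cut $(0,n]$ into blocks $(a,a+M]$ and a remainder. Apart from $o(n)$ exceptions, every interval of length at most $\bar m$ lies in a block with at least $\bar m$ points of that block on either side. A block contains at most $M\bar m$ such intervals. So at least $\eta n/M$ blocks $B$ contain an uncovered interval $J_B$ with these margins.

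Call the endpoints $a+1,\dots,a+M-1$ *interior* to the block $(a,a+M]$. Join two of our blocks if some $I\in\mathcal I_n$ has an endpoint interior to each. By Turán's theorem, a graph with $v$ vertices and $e$ edges has an independent set of size at least $v^2/(v+2e)$. As $e\le nL$, we can keep $K\ge n/L^6$ blocks, no two of which are joined.

For each kept block, let $H_B$ be the space of vectors supported on $B$ with sum zero, and let $\xi_B$ be the projection of $Z$ onto $H_B$. The $\xi_B$ and $\zeta=Z-\sum_B\xi_B$ are independent.

The vector $\mathbf 1_I$ is orthogonal to $H_B$ unless $I$ has an endpoint interior to $B$. If exactly one endpoint is interior, then on $H_B$ the sum over $I$ equals, up to sign, the sum over an initial segment of $B$. Thus for fixed $\zeta$ and all $y_B\in H_B$,
$$T\Big(\zeta+\sum_By_B\Big)=\text{const}+\sum_BF_B(y_B),$$
where $F_B$ has the form required by Lemma 1. Its family $\mathcal F_B$ consists of the proper initial segments of $B$ and the members of $\mathcal I_n$ with both endpoints interior to $B$. This family does not depend on $\zeta$.

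*Step 3: A coupling.* Let $f_B$ be the projection of $\theta_nu_{J_B}$ onto $H_B$. The two vectors are at distance at most $\theta_n\sqrt{\bar m/M}=o(1)$, so it suffices to bound the power at $f_B$. With an independent copy $\xi_B'$ of $\xi_B$, put
$$Y^B=Z-\xi_B+\xi_B'+f_B\sim N(f_B,\mathrm{Id}).$$
Let $p=L^{30}/n$, and define $t>0$ by $e^{t^2/2}=nL^{-42}$. Let $G_B$ be the event in Lemma 1 for $\xi_B'$, $f_B$ and $\mathcal F_B$. It is independent of $Z$.

Condition on $\zeta$. Let $\sigma_B$ be the least half-length of a closed interval that contains $F_B(\xi_B)$ with probability at least $1-p$. By Lemma 1, on $G_B$ we have
$$|T(Y^B)-T(Z)|\le2L^{11}\sigma_B,$$
except with probability $p+1/L$. When this inequality holds, the decisions at $Y^B$ and $Z$ can differ only if $\sigma_B>0$ and $|T(Z)-\tau|\le2L^{11}\sigma_B$.

Write $\mathcal Q(X;s)=\sup_aP(a\le X\le a+s)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that for independent $X_i$ and $s>0$,
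$$\mathcal Q\Big(\sum_iX_i;s\Big)\le C\Big(\sum_i\big(1-\mathcal Q(X_i;s)\big)\Big)^{-1/2},$$
with $C$ universal. Rank the blocks by decreasing $\sigma_B$. If $B$ has rank $i$ and $\sigma_B>0$, then each of the first $i$ blocks $B'$ has $\mathcal Q(F_{B'}(\xi_{B'});\sigma_B)<1-p$. Consequently
$$P\big(|T(Z)-\tau|\le2L^{11}\sigma_B\mid\zeta\big)\le5CL^{11}(ip)^{-1/2}.$$
The average of the right side over $i\le K$ is $O(1/L)$, because $Kp\ge L^{24}$.

Now integrate over $\zeta$. For some block $B$, the probability that $G_B$ occurs and the two decisions differ is $O(1/L)$. For this block, the independence of $G_B$ and $Z$ gives
$$P(T(Y^B)\le\tau)\ge(1-\alpha)P(G_B)-o(1).\tag{5}$$

*Step 4: The probability of $G_B$.* Write $J=J_B$, $\rho_0=(1+\kappa)^{-1/2}$ and $\bar\rho_I=\langle\bar u_I,\bar u_J\rangle$. With complements taken in $B$,
$$\bar\rho_I=\frac{|I\cap J|\,|I^c\cap J^c|-|I\cap J^c|\,|I^c\cap J|}{\sqrt{|I|\,|J|\,|I^c|\,|J^c|}},$$
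so $-\rho(I^c,J)\le\bar\rho_I\le\rho(I,J)$.

For $I\in\mathcal I_n$ we have $\rho(I,J)\le\rho_0$ by (3), since $J$ is uncovered. A union of initial and final segments of $B$ that meets $J$ contains at least $\bar m\ge|J|$ points outside $J$. Its correlation $\rho$ with $J$ is therefore at most $2^{-1/2}\le\rho_0$. Hence $|\bar\rho_I|\le\rho_0$ for all $I\in\mathcal F_B$.

Put $X=\langle\bar u_J,\xi_B'\rangle$. There are standard normal variables $X_I$ with
$$\langle\bar u_I,\xi_B'+f_B\rangle=\bar\rho_I(\|f_B\|+X)+\sqrt{1-\bar\rho_I^2}\,X_I .$$
Let $w=3\sqrt{\log L}$ and $s=\theta_n-x$. As $\#\mathcal F_B\le M^2$, the event
$$\{-w\le X\le-x,\ \max_I|X_I|\le w\}$$
has probability $1-\Phi(x)-o(1)$. On it, $|\langle\bar u_I,\xi_B'\rangle|\le2w\le t$ and $\big|\|f_B\|+X\big|\le s$.

The function $\rho\mapsto\rho s+w\sqrt{1-\rho^2}$ increases on $[0,\rho_0]$, because $s\ge w/\sqrt\kappa$. So on the same event,
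$$|\langle\bar u_I,\xi_B'+f_B\rangle|\le\rho_0s+w\sqrt\kappa\le\sqrt{2L}-\eta\sqrt L/\lambda+w\sqrt\kappa\le t .$$
The last step holds because, under (1), both $w\sqrt\kappa$ and $\sqrt{2L}-t=O(\log L/\sqrt L)$ are $o(\sqrt L/\lambda)$. Thus $P(G_B)\ge1-\Phi(x)-o(1)$, and (5) completes the proof. □

The next lemma shows that the short intervals contribute an almost deterministic amount to an ALR.

**Lemma 2.** *Let $\mathcal S$ be a family of $N$ intervals of length at most $L^7$, with $n\le N\le nL$. Then*
$$\frac1N\sum_{I\in\mathcal S}e^{Z(I)^2/2}=2\sqrt{L/\pi}+O_p\big(\log L/\sqrt L\big).$$

**Proof of Lemma 2:** For standard normal $X$,
$$E\big[e^{X^2/2}\mathbf 1(|X|\le t)\big]=t\sqrt{2/\pi}.\tag{6}$$
Define $t_1,t_2>0$ by $e^{t_1^2/2}=nL^{-16}$ and $e^{t_2^2/2}=nL^2$. Both equal $\sqrt{2L}+O(\log L/\sqrt L)$. With probability tending to one, no $|Z(I)|$ exceeds $t_2$. By (6), the terms with $t_1<|Z(I)|\le t_2$ contribute $O_p(\log L/\sqrt L)$ to the average.

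A term truncated to $|Z(I)|\le t_1$ has mean $t_1\sqrt{2/\pi}$ and second moment at most $t_1nL^{-16}$. Each interval meets at most $2L^{14}$ members of $\mathcal S$. So the average of the truncated terms has variance $O(L^{-3/2})$. □

**Proof of Theorem 2:** For each length, $\Gamma_r$ allows one residue class of left endpoints modulo $V(r)$. The lengths used in $\mathcal C$ are at most $3L^6$, so
$$\#\mathcal C_i\le\Big(\frac{r_{i+1}-r_i}\kappa+2r_i+1\Big)\Big(\frac{n+3L^6}{V(r_i)}+1\Big).$$
The radii below $1/\kappa$ contribute at most $c_*n/\kappa+O(n\log\lambda)$, and the others contribute $O(n)$. Also
$$\#\mathcal P_\ell\le2nm_\ell/d_\ell^2\le2n\omega/\ell^2 .$$
Part 1 follows, since $c_*/(\kappa\lambda)$ is a constant below one and $\omega=o(\lambda)$.

We prove parts 2 and 3 for any $\omega\in[\sqrt\lambda,L]$. First, for every $J$ there is an $I\in\mathcal I_n^*$ with
$$|I\triangle J|\le\kappa|J|.\tag{7}$$
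If $|J|\le L^6$, choose $i$ with $r_i\le\kappa|J|<r_{i+1}$ and use the tiling by $\Gamma_{r_i}$. Otherwise choose $\ell$ with $m_\ell<|J|\le2m_\ell$ and round the endpoints inward, noting that $d_\ell/m_\ell=O(L^{-2})$.

*The critical value.* Write the unnormalized ALR as $S+S'$, where $S$ is the sum over $\mathcal C$. Since $\mathcal C$ contains all singletons, Lemma 2 applies. Under the null it gives
$$S=a_n+O_p(n\omega),\qquad a_n:=2\,\#\mathcal C\,\sqrt{L/\pi}=O(nL).$$

For $S'$ we use the truncation argument of Chan and Walther. By Dümbgen and Spokoiny (2001),
$$\max_I\Big(|Z(I)|-\sqrt{2\log(en/|I|)}\Big)=O_p(1).$$
By (6), the expectation of $S'$ on the event that this maximum is at most $k$ is at most $\sum_\ell2n\omega\ell^{-2}(C\sqrt\ell+k)$. So $S'=O_p(n\omega)$, and the critical value of $S+S'$ satisfies
$$\tau_n\le a_n+O(n\omega)=O(nL).\tag{8}$$

*Sections of the acceptance region.* Write $J=J_n$ and $Z=Xu_J+Z^\perp$, with $Z^\perp$ orthogonal to $u_J$. For a symmetric convex set $D$, the function $s\mapsto P(su_J+Z^\perp\in D)$ is even. It is also log-concave, since marginals of log-concave functions are log-concave (Prékopa, 1973). So it is nonincreasing for $s>0$, and
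$$P(su_J+Z^\perp\in D)\le P(Z\in D)/P(|X|\le s).\tag{9}$$
Let $h(s)$ be this function for the acceptance region, which is symmetric and convex and has null probability $1-\alpha$. We claim that $h(s_n)\to0$ in each of two cases:

- (i) $|J|/n\to0$ and $s_n=\theta_n^*+\epsilon$, with $\epsilon>0$ fixed;
- (ii) $\liminf|J|/n>0$ and $s_n\to\infty$.

Let $Y=s_nu_J+Z^\perp$. Then $Y(I)=\rho s_n+\sqrt{1-\rho^2}\,X_I$, with $\rho=\rho(I,J)$ and $X_I$ standard normal.

Suppose first that $|J|\le L^7$, and take $I$ from (7). Then $\rho^2\ge1-\kappa\ge(1+c/\lambda)^{-1}$. So $Y(I)\ge\sqrt{2L}+\epsilon/2$ with probability tending to one. By (8), this single term exceeds $\tau_n$.

Suppose next that $|J|>L^7$, with $m_\ell<|J|\le2m_\ell$. Applying (9) to the sublevel sets of $S$ shows that $S\ge a_n-O_p(n\omega)$ at $Y$. By (8), it suffices to prove $S'/(n\omega)\to\infty$ in probability.

Consider the intervals $I\subset J$ in $\mathcal P_\ell$ whose endpoints lie within $|J|/(4\ell)$ of those of $J$. They are too long to belong to $\mathcal C$, and they have $\rho^2\ge1-1/(2\ell)$. Their number is at least
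$$\lfloor m_\ell/(4\ell d_\ell)\rfloor^2\ge m_\ell\,\omega/(256\,\ell^4).$$
Fix $k>0$. By Markov's inequality, with probability at least $1-2\Phi(-k)$, at least half of them have $X_I\ge-k$. In that case
$$\frac{S'}{n\omega}\ge\frac{2^{-\ell}}{512\,\ell^4}\exp\Big\{\tfrac12\Big(s_n\sqrt{1-\tfrac1{2\ell}}-\tfrac k{\sqrt{2\ell}}\Big)_+^2\Big\}.$$
In case (ii), $\ell$ is bounded and the right side diverges. In case (i), $\ell\to\infty$ and the inner bracket eventually exceeds $\sqrt{2\ell\log2}+\epsilon/2$, so the right side diverges again. Letting $k\to\infty$ proves the claim.

*The power.* For part 2, take $s_n$ as in (i) and fix $k>0$. By (9), the acceptance probability is
$$Eh(|\theta_n|+X)\le P(|\theta_n|+X\le k)+\frac{1-\alpha}{P(|X|\le k)}\,\Phi(\epsilon-x)+h(s_n).$$
Let $n\to\infty$, then $k\to\infty$ and $\epsilon\to0$.

For part 3, pass to subsequences. If $|J|/n\to0$, apply part 2 with arbitrarily large $x$. If $\liminf|J|/n>0$, apply (ii) with $s_n=|\theta_n|/2$.

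Finally, if $\lambda$ is a constant multiple of $\sqrt L$, then $\theta_n^*=\sqrt{2\log(n/|J|)}+O(1)$, which gives optimality. □

**Proof of Theorem 3:** Suppose the test is optimal and $\#\mathcal I_n=o(nL)$ along a subsequence. By the second form of Theorem 1, for some $\eta>0$ these families eventually contain at least $\eta n\sqrt L$ intervals of length at most $L$. Lemma 2 then gives $A(\mathcal I_n)\ge\eta nL/\#\mathcal I_n$ with null probability tending to one. So the critical values are unbounded.

For $\lambda=\sqrt L$ and $\omega=L$, the preceding proof gives optimality, $\#\mathcal I_n^*=O(nL)$, and $S+S'=O_p(nL)$ under the null. The family $\mathcal P_2$ alone has size of order $nL$. Hence $A(\mathcal I_n^*)=O_p(1)$ under the null. □

**Proof of Theorem 4:** The idea is to perturb the noise by a random vector that cannot be detected, but that moves the individual filters more than a typical signal does. Convexity then shows that the signal rarely changes an acceptance into a rejection.

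Put $m=\lfloor\sqrt L/b_n\rfloor$, and let $J$ be uniform on the $K$ intervals of length at most $m$. Then $K\ge nm/2\ge n$ and $N=o(K)$. Put $f_J=\theta_nu_J$. We have $\theta_n^2\le3L$ and $\langle u_J,y\rangle^2\le\sum_{j\in J}y_j^2$, and each point lies in at most $m^2$ of the intervals. Therefore
$$\sum_J\langle f_J,y\rangle^2\le3L^2\|y\|^2,\qquad E_J\langle f_J,y\rangle^2\le\frac{L^2}n\|y\|^2.\tag{10}$$
It suffices to show, uniformly over the tests (2), that
$$E_JP(T(Z+f_J)>\tau)\le P(T(Z)>\tau)+o(1).\tag{11}$$

*Step 1: Spreading the filters.* We reduce to the case
$$\|v_i\|=1,\qquad\sum_iv_iv_i^\top\preceq L^3\,\mathrm{Id}.\tag{12}$$
The tool is a regularized form of the transformation of Forster (2002). It is closely related to the regularized Tyler estimator; see Sun, Babu and Palomar (2014).

Temporarily add terms with $g_i=0$ until there are $N'=n\lceil\sqrt L\rceil$ terms. Increase $\tau$ slightly so that it is not an atom of $T(Z)$, and then perturb the $v_i$ slightly so that they split into bases of $\mathbb R^n$. This can be done while changing each probability in (11) by at most $1/n$.

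Over positive definite $\Sigma$, maximize
$$\log\det\Sigma-\operatorname{tr}\Sigma-L^{-3}\sum_{i\le N'}\log(v_i^\top\Sigma v_i).$$
Hadamard's inequality, applied to each basis, bounds this by $(1-N'/(nL^3))\log\det\Sigma-\operatorname{tr}\Sigma$ plus a constant. So the maximum is attained. With $\hat v_i=\Sigma^{1/2}v_i/\|\Sigma^{1/2}v_i\|$, stationarity gives
$$\mathrm{Id}-\Sigma=L^{-3}\sum_{i\le N'}\hat v_i\hat v_i^\top .$$
Thus $\Sigma\preceq\mathrm{Id}$, the $\hat v_i$ satisfy (12), and $\operatorname{tr}(\mathrm{Id}-\Sigma)=N'/L^3$. By (10),
$$E_J\|f_J-\Sigma^{1/2}f_J\|^2\le\frac{L^2}n\operatorname{tr}(\mathrm{Id}-\Sigma)=o(1).$$
So we may replace $f_J$ by $\Sigma^{1/2}f_J$ in (11).

For independent standard normal $Z'$ and $Z''$, the vector $Z+\Sigma^{1/2}f$ has the law of $\Sigma^{1/2}(Z'+f)+(\mathrm{Id}-\Sigma)^{1/2}Z''$. Given $Z''$, the test has the form (2) in the data $Z'+f$, with filters $\hat v_i$. We drop the added terms and assume (12) from now on.

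*Step 2: Two undetectable perturbations.* Fix $\Lambda\ge32$. Put $a_{iJ}=|\langle v_i,f_J\rangle|$ and $a_0=\sqrt{L^3/n}$. Call the pair $(i,J)$ *tiny* if $a_{iJ}\le a_0$, *large* if $a_{iJ}>L^{-4}$, and *moderate* otherwise. By (10), each $i$ belongs to at most $K/L$ pairs that are not tiny, and to at most $3L^{10}$ large pairs.

Define two random vectors, independent of $Z$, using independent fair signs:

- $W_0=\Lambda a_0\sum_i\pm v_i$.
- $W_1$ is a sum of jumps. Each pair $(i,J)$ that is not tiny independently contributes a Poisson$(\Lambda/K)$ number of jumps $\pm a_{iJ}v_i$.

Both have the form $W=\sum_i\xi_iv_i$, with independent symmetric $\xi_i$ and $E\xi_i^2\le\Lambda^2L^3/n$. By (12),
$$E\langle W,y\rangle^2\le\Lambda^2L^6\|y\|^2/n.\tag{13}$$
Let $d(W)$ be the total variation distance between the laws of $Z+W$ and $Z$. It is subadditive over independent summands. We claim that $d(W_0)$ and $d(W_1)$ tend to zero.

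First let $W$ be $W_0$ or the moderate part of $W_1$. By (13), $P(\|W\|>L^4)=o(1)$. Since $\cosh s-1\le s^2$ for $|s|\le1$,
$$Ee^{\langle W,y\rangle}\le\exp(E\langle W,y\rangle^2)=1+o(1)\qquad\text{uniformly for }\|y\|\le L^4 .$$
Let $\tilde W,\tilde W'$ be independent copies of $W$ conditioned on $\|W\|\le L^4$. The $\chi^2$ divergence of $Z+\tilde W$ from $Z$ is $Ee^{\langle\tilde W,\tilde W'\rangle}-1=o(1)$. Hence $d(W)=o(1)$.

Now let $W$ be the large part of $W_1$. It is a sum of a Poisson number of i.i.d. jumps, so subadditivity gives
$$d(W)\le\frac\Lambda K\,E\Big|\sum_{(i,J)\text{ large}}\big(q_{iJ}(\langle v_i,Z\rangle)-1\big)\Big|,\qquad q_{iJ}(s)=e^{-a_{iJ}^2/2}\cosh(a_{iJ}s).$$
Put $t=\sqrt{2L}-1$, and let $\pi_{iJ}=P(|X+a_{iJ}|>t)$ for standard normal $X$. Let $F_i(s)$ be the sum of $q_{iJ}(s)\mathbf 1(|s|\le t)$ over the large pairs containing $i$. Splitting each $q_{iJ}$ at $|s|=t$ gives
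$$d(W)\le\frac\Lambda K\Big(2\sum_{(i,J)\text{ large}}\pi_{iJ}+\Big[\operatorname{Var}\sum_iF_i(\langle v_i,Z\rangle)\Big]^{1/2}\Big).\tag{14}$$

Since $q_{iJ}(s)\le e^{s^2/2}$ and $Eq_{iJ}(X)=1$, we have $EF_i(X)^2\le9L^{20}e^{t^2/2}$. The $F_i$ are even, so their Hermite expansions have no linear term. By (12), the variance in (14) is therefore at most
$$9L^{20}e^{t^2/2}\sum_{i,i'}\langle v_i,v_{i'}\rangle^2\le9L^{23}Ne^{t^2/2}=o(K^2).$$

To bound the first sum in (14), fix $i$ and an integer $0\le k\le\sqrt L/20$. The inequality $a_{iJ}\ge t-k$ means $|\langle v_i,u_J\rangle|\ge1-s$, where $s=(b_n+1+k)/\theta_n\le1/16$. Two such intervals have $\rho(J,J')\ge1-4s$ by the triangle inequality. Then (3) gives
$$|J\triangle J'|\le16ms\le16(k+2),$$
so there are at most $V(16(k+2))$ such intervals. Hence
$$\sum_{J:\,(i,J)\text{ large}}\pi_{iJ}\le\sum_{k\ge0}2\Phi(1-k)V(16(k+2))+6L^{10}\Phi(1-\sqrt L/20)=O(1).$$
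So (14) is $O(N/K)+o(1)=o(1)$, which proves the claim.

*Step 3: Most accepted points are stable.* The set $\mathcal A=\{T\le\tau\}$ is closed and convex, and we may assume that it is neither empty nor $\mathbb R^n$. Ball (1993) showed that a convex body in $\mathbb R^n$ has Gaussian surface area at most $4n^{1/4}$. Integrating over inner and outer parallel sets gives
$$P(\operatorname{dist}(Z,\partial\mathcal A)\le n^{-1/3})=O(n^{-1/12}).$$

Let $W$ be $W_0$ or $W_1$. If $\operatorname{dist}(z,\mathcal A)>n^{-1/3}$, then a separating hyperplane and (13) give $P(z+W\in\mathcal A)\le\Lambda^2L^6n^{-1/3}$. Therefore
$$P(Z\in\mathcal A,\ Z+W\notin\mathcal A)\le d(W)+P(Z\notin\mathcal A,\ Z+W\in\mathcal A)=o(1).$$
Call $z\in\mathcal A$ *stable* if $\operatorname{dist}(z,\partial\mathcal A)>n^{-1/3}$ and $P(z+W\notin\mathcal A)\le1/16$ for both choices of $W$. By Markov's inequality, the unstable points of $\mathcal A$ have Gaussian measure $o(1)$.

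*Step 4: Stable points are still accepted under most signals.* Fix a stable $z$. Put $\Delta=\tau-T(z)$, $z_i=\langle v_i,z\rangle$, and
$$\phi_i(a)=g_i(z_i+a)+g_i(z_i-a)-2g_i(z_i).$$
Each $\phi_i$ is even and convex, with $\phi_i(0)=0$. The event $\mathcal E=\{z+W\in\mathcal A,\ z-W\in\mathcal A\}$ has probability at least $7/8$, and on it $\sum_i\phi_i(\langle v_i,W\rangle)\le2\Delta$.

Condition on all the $|\xi_i|$. With probability at least $1/2$, the conditional probability of $\mathcal E$ is at least $3/4$. By the symmetry of $\xi_i$, the event $|\langle v_i,W\rangle|\ge|\xi_i|$ has conditional probability at least $1/2$. Its intersection with $\mathcal E$ then has conditional probability at least $1/4$. Taking the conditional expectation of $\mathbf 1_{\mathcal E}\sum_i\phi_i(\langle v_i,W\rangle)$ yields
$$P\Big(\sum_i\phi_i(\xi_i)\le8\Delta\Big)\ge\frac12.\tag{15}$$

For $W_0$, the sum in (15) is deterministic, and convexity gives $\sum_i\phi_i(a_0)\le8\Delta/\Lambda\le\Delta/4$. So for every $J$, the tiny pairs contribute at most $\Delta/4$ to $\sum_i\phi_i(a_{iJ})$. Let $R_J$ be the contribution of the remaining pairs.

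For $W_1$ and any $y>8\Delta$, (15) and independence give
$$\frac1{2e}\le\prod_iEe^{-\phi_i(\xi_i)/y}\le\exp\Big\{-(1-e^{-1})\sum_iE\min\big(1,\phi_i(\xi_i)/y\big)\Big\}.$$
So the last sum is at most $3$.

The expected number of jumps with index $i$ is at most $\Lambda/L$. For each pair $(i,J)$ that is not tiny, the probability that $\xi_i$ consists of exactly one jump, coming from that pair, is therefore at least $\Lambda/(2K)$. It follows that $E_J\min(1,R_J/y)\le6/\Lambda$. Applying Markov's inequality and letting $y\downarrow8\Delta$, we get
$$P_J(R_J>\Delta/4)\le192/\Lambda .$$

Finally, let $\gamma$ be a subgradient of $T$ at $z$. Then
$$T(z+f_J)=\sum_i\phi_i(a_{iJ})+2T(z)-T(z-f_J)\le T(z)+\frac\Delta4+R_J+\langle\gamma,f_J\rangle .$$
The ball of radius $n^{-1/3}$ about $z$ lies in $\mathcal A$, so $\Delta\ge n^{-1/3}\|\gamma\|$. By (10), $P_J(\langle\gamma,f_J\rangle>\Delta/2)\le4L^2n^{-1/3}$. Hence, uniformly over stable $z$,
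$$P_J(z+f_J\notin\mathcal A)\le192/\Lambda+o(1).$$
Integrating over $z$ and then letting $\Lambda\to\infty$ proves (11). □
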